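# Generalized Nash equilibrium problems with partially shared constraints: existence and common multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider generalized Nash equilibrium problems with continuously differentiable data, player convex objectives and compact convex private sets, in which each block of coupling constraints is shared by a group of players. A sharing pattern records these groups and, for each block, some coalitions that can satisfy it strictly whatever the other players do. We determine exactly which patterns guarantee a solution, and which guarantee one with common multipliers. If each block is jointly convex in the variables of its group, both guarantees hold if and only if the pattern has a fractional matching. This contains the theorems of Debreu and Rosen, in their smooth form with Slater's condition. If the blocks are only player convex, the two guarantees are equivalent to the existence of a matching and of a triangular matching, respectively. We apply the results to an internet switching model with a privileged user.

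**Keywords** Generalized Nash equilibrium · Normalized equilibrium · Shared constraints · Fractional matching · Semismooth Newton method

**Mathematics Subject Classification** 90C33 · 91A10 · 05C70

## 1 Introduction

We study a Generalized Nash Equilibrium Problem (GNEP) with $N\ge2$ players. Player $\nu$ chooses $x^\nu$ in a private set $K_\nu\subset\mathbb R^{n_\nu}$, and $\boldsymbol x=(x^\nu,\boldsymbol x^{-\nu})$ collects all the choices. The coupling constraints are divided into *blocks* $s_j(\boldsymbol x)\le0$, $j\in J:=\{1,\dots,m\}$, where each $s_j$ is vector valued. Block $j$ is imposed on a nonempty group $R_j$ of players, who are said to *share* it, but it may depend on everybody's variables. With $J_\nu:=\{j:\nu\in R_j\}$, the problem of player $\nu$ is

$$\text{minimize}_{x^\nu}\ \theta_\nu(x^\nu,\boldsymbol x^{-\nu})\quad\text{subject to}\quad x^\nu\in K_\nu,\quad s_j(x^\nu,\boldsymbol x^{-\nu})\le0\ \ (j\in J_\nu).\tag{1}$$

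A point that solves all these problems simultaneously is a *solution*. It is *normalized* if the sharers of each block can be given a common multiplier for that block.

Facchinei, Fischer and Piccialli [4] compute normalized solutions of jointly convex games by a semismooth Newton method. They then show by examples that common multipliers can be lost if a shared constraint is not jointly convex, or if it depends on a player who does not share it [4, Examples 2 and 3]. For this "hard case" they turn to a method for nonisolated solutions, whose analysis requires strict complementarity. We ask how much of the hard case really lacks common multipliers: *which ways of sharing constraints guarantee a normalized solution?*

Some feasibility hypothesis is needed, and the two classical ones have the same form. Debreu [2] and Arrow and Debreu [1] require that each player can satisfy his own constraints against any strategies of his rivals. Rosen [13] requires that all players together can satisfy the constraints they all share. We therefore say that a coalition *controls* a block if it can satisfy that block strictly whatever the remaining players do. A *pattern* lists the groups $R_j$ and some controlling coalitions within each group. Nothing is assumed about satisfying two blocks at the same time.

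Under the smoothness, convexity and compactness assumptions of Sect. 2, we prove that the following conditions on a pattern are necessary and sufficient.

| Convexity of each $s_j$ | Every game with the pattern has a solution | Every game with the pattern has a normalized solution |
|---|---|---|
| Jointly in the variables of $R_j$ | fractional matching | fractional matching |
| In each sharer's variables separately | matching | triangular matching |

The first row is our main existence result. It is enough that the blocks can be distributed *fractionally* among controlling coalitions, with a load of at most one on each player. This can happen even when any two coalitions attached to different blocks overlap. Under this type of convexity, common multipliers require no extra condition on the pattern. The second row describes what changes without it. Control by coalitions of two or more players no longer helps, and common multipliers also require a form of acyclicity.

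Earlier work mainly treats constraints that are individual or shared by everybody. Kulkarni and Shanbhag [12] give conditions under which a game with a fully shared constraint has a normalized solution whenever it has a solution. Jordan and Kamgarpour [10] prove existence for fully shared, player convex constraints when a Mangasarian–Fromovitz condition holds for every player at every feasible point. Their hypothesis is local, involves all active constraints at once and presupposes feasibility, so it is of a different kind from ours. The sufficiency of an ordinary matching follows directly from Debreu's theorem, and is related to Fan's theorem on sets with convex sections [7]. We are not aware of earlier versions of the fractional existence theorem or of the three characterizations.

Section 2 gives the definitions and a preliminary lemma. Section 3 states the characterizations and proves that the conditions are sufficient. Section 4 proves that they are necessary. Section 5 treats the Quality of Service model used in [4] to illustrate the hard case.

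Vector inequalities are understood componentwise. We write $K:=K_1\times\dots\times K_N$, denote by $\nabla_{x^\nu}s_j$ the transposed partial Jacobian, and by $\mathcal N_{K_\nu}$ the normal cone to $K_\nu$. For $t\in\mathbb R^N$ and a coalition $C$ we put $t(C):=\sum_{\nu\in C}t_\nu$.

## 2 Basic definitions and assumptions

The following is required of every game.

**Standing assumption.** Each $K_\nu$ is nonempty, compact and convex. The functions $\theta_\nu$ and $s_j$ are continuously differentiable near $K$, and $\theta_\nu$ is convex in $x^\nu$ on $K$.

A game is *player convex* if, on $K$, each component of each $s_j$ is convex in $x^\nu$ for every $\nu\in R_j$. It is *group convex* if these components are jointly convex in $(x^\nu)_{\nu\in R_j}$. Neither notion restricts the dependence of $s_j$ on players outside $R_j$.

The Karush–Kuhn–Tucker (KKT) conditions of the problems (1) are

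$$\begin{aligned}&0\in\nabla_{x^\nu}\theta_\nu(\boldsymbol x)+\sum_{j\in J_\nu}\nabla_{x^\nu}s_j(\boldsymbol x)\mu_j^\nu+\mathcal N_{K_\nu}(x^\nu),\\&0\le\mu_j^\nu\perp-s_j(\boldsymbol x)\ge0\qquad(j\in J_\nu,\ \nu=1,\dots,N).\end{aligned}\tag{2}$$

In a player convex game, (2) implies that $\boldsymbol x$ is a solution. A *normalized solution* is a point satisfying (2) with $\mu_j^\nu=\mu_j$ for all $\nu\in R_j$ and all $j$.

**Definition 1** A coalition $C\subseteq R_j$ *controls* block $j$ if, for every $\boldsymbol x\in K$, there is a $\boldsymbol y\in K$ with $y^\nu=x^\nu$ for $\nu\notin C$ and $s_j(\boldsymbol y)<0$.

A *pattern* is a list $\mathcal P=(R_j,\mathcal C_j)_{j\in J}$, where $\mathcal C_j$ is a nonempty family of nonempty subsets of $R_j$. A game *fits* $\mathcal P$ if its groups are the $R_j$ and every $C\in\mathcal C_j$ controls block $j$.

A pattern fixes the numbers of players and blocks. It does not fix the dimensions $n_\nu$ or the number of inequalities in a block.

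Our existence proofs start from the next lemma. Limit points of this type are familiar from penalty and augmented Lagrangian methods for GNEPs [5,11].

**Lemma 1** *Suppose that a game has no normalized solution. Then there are $\bar{\boldsymbol x}\in K$ and vectors $\mu_j\ge0$, not all zero, such that the functions*

$$\sigma_j:=\mu_j^\top s_j,\qquad \ell_{\nu j}(y^\nu):=\nabla_{x^\nu}\sigma_j(\bar{\boldsymbol x})^\top(y^\nu-\bar x^\nu)$$

*satisfy*

$$\sigma_j(\bar{\boldsymbol x})\ge0\quad\text{for all }j,\qquad \sum_{j\in J_\nu}\ell_{\nu j}(y^\nu)\ge0\quad\text{for all }\nu\text{ and }y^\nu\in K_\nu.\tag{3}$$

*Proof* Let $M_\rho$ be the box of multiplier vectors $\boldsymbol\mu=(\mu_j)_{j\in J}$ with components in $[0,\rho]$. A variational inequality with a continuous map on a nonempty compact convex set has a solution [6, Corollary 2.2.5]. Apply this on $K\times M_\rho$ to the map

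$$(\boldsymbol x,\boldsymbol\mu)\mapsto\Big(\big(\nabla_{x^\nu}\theta_\nu(\boldsymbol x)+\textstyle\sum_{j\in J_\nu}\nabla_{x^\nu}s_j(\boldsymbol x)\mu_j\big)_\nu,\ \big(-s_j(\boldsymbol x)\big)_j\Big),$$

and let $(\boldsymbol x_\rho,\boldsymbol\mu_\rho)$ be a solution. A constraint value is nonnegative if its multiplier is positive, and nonpositive if its multiplier is less than $\rho$. So if $\|\boldsymbol\mu_\rho\|_\infty<\rho$, the point $\boldsymbol x_\rho$ is a normalized solution.

Hence $\|\boldsymbol\mu_\rho\|_\infty=\rho$ for all $\rho>0$. Let $(\bar{\boldsymbol x},\boldsymbol\mu)$ be a limit point of $(\boldsymbol x_\rho,\boldsymbol\mu_\rho/\rho)$ as $\rho\to\infty$. Then $\boldsymbol\mu\neq0$ and the first part of (3) holds. The second part follows by dividing each player's variational inequality by $\rho$ and passing to the limit. □

## 3 Existence of solutions: three settings

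In each of three settings we give a condition on the pattern and state the resulting characterization. Sufficiency is proved here, and necessity in Sect. 4.

### 3.1 Group convex games

**Definition 2** A *fractional matching* of $\mathcal P$ is a family of numbers $p_{jC}\ge0$, $j\in J$, $C\in\mathcal C_j$, such that

$$\sum_{C\in\mathcal C_j}p_{jC}=1\quad\text{for every block }j,\qquad \sum_{j\in J}\ \sum_{C\in\mathcal C_j:\,\nu\in C}p_{jC}\le1\quad\text{for every player }\nu.$$

This is a linear feasibility problem, similar in form to the balancedness condition of cooperative game theory [14].

**Theorem 1** *For a pattern $\mathcal P$ the following are equivalent.*

(a) *$\mathcal P$ has a fractional matching.*

(b) *Every group convex game that fits $\mathcal P$ has a normalized solution.*

(c) *Every group convex game that fits $\mathcal P$ has a solution.*

*Proof of* (a) ⇒ (b) ⇒ (c). The second implication is clear. For the first, suppose that there is no normalized solution and use the notation of Lemma 1. Define

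$$b_{\nu j}:=\max_{K_\nu}\ell_{\nu j}\ge0\quad(\nu\in R_j),\qquad t_\nu:=\sum_{j\in J_\nu}b_{\nu j}.$$

Thus $b_{\nu j}$ is, to first order, the most that player $\nu$ can worsen block $j$. By (3),

$$\ell_{\nu j}(y^\nu)\ \ge\ -\sum_{k\in J_\nu\setminus\{j\}}\ell_{\nu k}(y^\nu)\ \ge\ b_{\nu j}-t_\nu\qquad(y^\nu\in K_\nu).\tag{4}$$

Fix $j$ with $\mu_j\ne0$ and $C\in\mathcal C_j$. Let each player in $R_j\setminus C$ choose a maximizer of $\ell_{\nu j}$, and keep the players outside $R_j$ at $\bar{\boldsymbol x}$. Since $C$ controls block $j$, it can complete these choices to a point $\boldsymbol y\in K$ with $\sigma_j(\boldsymbol y)<0$. Group convexity, (3) and (4) give

$$0>\sigma_j(\boldsymbol y)\ge\sigma_j(\bar{\boldsymbol x})+\sum_{\nu\in R_j}\ell_{\nu j}(y^\nu)\ge\sum_{\nu\in R_j}b_{\nu j}-t(C).$$

If $\mu_j=0$, then all $b_{\nu j}$ vanish. Therefore $\sum_{\nu\in R_j}b_{\nu j}\le t(C)$ for all $j$ and all $C\in\mathcal C_j$, with strict inequality whenever $\mu_j\ne0$. Multiplying by $p_{jC}$ and summing, we obtain

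$$\sum_\nu t_\nu=\sum_j\sum_{\nu\in R_j}b_{\nu j}<\sum_j\sum_{C\in\mathcal C_j}p_{jC}\,t(C)\le\sum_\nu t_\nu,$$

a contradiction. □

Debreu's setting is $m=N$, $R_j=\{j\}$, $\mathcal C_j=\{R_j\}$. Rosen's setting is $m=1$, $R_1=\{1,\dots,N\}$, $\mathcal C_1=\{R_1\}$. In both, the weights are integers. The next example needs fractional weights.

*Example 1* Let $q$ be a prime and identify $q^2$ of the players with the points of the affine plane over $\mathbb F_q$. They share $m\le q+1$ blocks, and $\mathcal C_j$ consists of the $q$ lines in the $j$-th direction. Any further players share nothing. For $q=m=2$, four players sit in a square, either row controls the first block, and either column controls the second.

Lines in different directions meet, so no two blocks can be assigned to disjoint coalitions of the pattern. Nevertheless, $p_{jC}=1/q$ is a fractional matching whenever $m\le q$. For $m=q+1$ there is none, because the total load would be $q(q+1)>q^2$.

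*Remark 1* In [4, Example 3], two players share the block $z\le x+y\le1$ and a third chooses $z\in[0,2]$. The two sharers do not control this block. If $z$ is restricted to $[0,\bar z]$ with $\bar z<1$, they do. With $x,y\in[0,1]$, Theorem 1 then gives common multipliers for all objectives satisfying the standing assumption, although the third player still does not share the block.

When every sharer has control alone, the ratios between the multipliers can even be prescribed separately for each block.

**Proposition 1** *Let the game be group convex, and let every player control each block that he shares. Suppose that there are distinct players $\nu_j\in R_j$, $j\in J$. Then, for arbitrary numbers $r_{\nu j}>0$, system (2) has a solution with $\mu_j^\nu=r_{\nu j}\mu_j$.*

*Proof* Choose the distinct players $\nu_j$ so as to maximize $\sum_j\log r_{\nu_jj}$. Duality for the assignment problem gives $\kappa_\nu,\gamma_j>0$ with $r_{\nu j}\le\kappa_\nu\gamma_j$ for $\nu\in R_j$, and equality for $\nu=\nu_j$. After dividing $\theta_\nu$ by $\kappa_\nu$ and taking $\gamma_j\mu_j$ as the unknown, we may assume that $r_{\nu j}\le1$ and $r_{\nu_jj}=1$.

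If there is no solution of the required form, the proof of Lemma 1 yields (3) with $r_{\nu j}\ell_{\nu j}$ in place of $\ell_{\nu j}$. Since $r_{\nu k}\ell_{\nu k}\le b_{\nu k}$, the bound $\ell_{\nu j}\ge b_{\nu j}-t_\nu$ of (4) still holds for $\nu=\nu_j$. The preceding proof, with $p_{j\{\nu_j\}}=1$, needs only this case. □

### 3.2 Player convex games: arbitrary multipliers

Let $V_j:=\{\nu:\{\nu\}\in\mathcal C_j\}$ be the set of players listed as controlling block $j$ alone.

**Definition 3** A *matching* of $\mathcal P$ is a choice of distinct players $\nu_j\in V_j$, $j\in J$.

**Theorem 2** *Every player convex game that fits $\mathcal P$ has a solution if and only if $\mathcal P$ has a matching.*

*Proof of sufficiency.* Impose block $j$ on player $\nu_j$ only. The resulting game is group convex, so Theorem 1 gives a solution of its KKT system. This point satisfies all the blocks. Setting the missing multipliers to zero gives a solution of (2). □

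### 3.3 Player convex games: common multipliers

**Definition 4** A matching is *triangular* if the blocks can be numbered so that $\nu_j\notin R_k$ whenever $k>j$. A nonempty set $S\subseteq J$ is a *stopping set* if every player in $\bigcup_{j\in S}V_j$ shares at least two blocks of $S$.

These notions adapt the uniquely restricted matchings of [8] and the stopping sets of coding theory [3].

A triangular matching exists if and only if there is no stopping set. Indeed, given a triangular matching and a nonempty $S$, let $j$ be the first block of $S$. Then $\nu_j$ shares no other block of $S$. Conversely, if there is no stopping set, some $\nu\in V_j$ shares only block $j$. Number this block first, match it to $\nu$, and repeat with the remaining blocks.

**Theorem 3** *Every player convex game that fits $\mathcal P$ has a normalized solution if and only if $\mathcal P$ has a triangular matching.*

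*Proof of sufficiency.* Suppose that there is no normalized solution and apply Lemma 1. The set $S:=\{j:\mu_j\neq0\}$ is not a stopping set, so there are $j\in S$ and $\nu\in V_j$ with $S\cap J_\nu=\{j\}$. By (3) and player convexity,

$$\sigma_j(y^\nu,\bar{\boldsymbol x}^{-\nu})\ge\sigma_j(\bar{\boldsymbol x})+\ell_{\nu j}(y^\nu)\ge0\qquad\text{for all }y^\nu\in K_\nu.$$

This is impossible, since $\nu$ controls block $j$. □

*Example 2* Suppose that each block is shared by two players and that $\mathcal C_j$ consists of the two singletons. The pattern is then a multigraph whose edges are the blocks. By Hall's theorem [9], a matching exists exactly when every set of edges covers at least as many vertices. This condition is also necessary for a fractional matching, and it says that each connected component has at most one cycle. A stopping set is a nonempty set of edges with no vertex of degree one.

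Hence solutions are guaranteed exactly when each component has at most one cycle. For group convex games the same is true of normalized solutions. For player convex games, normalized solutions are guaranteed exactly when the multigraph is a forest.

## 4 Existence of solutions: necessity of the conditions

Call a game *polyhedral* if each $K_\nu$ is a polytope and each block is a single inequality that is affine in every player's variables separately. Such a game is player convex. Each player has linear constraints, so every solution satisfies (2).

All our counterexamples are polyhedral, so none of them relies on the failure of a player's constraint qualification. This distinguishes them from [4, Example 2], which acquires the common multiplier zero once its private constraint is written as $1\le x\le2$.

### 4.1 Fractional matchings

*Proof of* (c) ⇒ (a) *in Theorem 1.* Suppose that there is no fractional matching. Then the polytope $\sum_j\operatorname{conv}\{\mathbf 1_C:C\in\mathcal C_j\}$ is disjoint from $\{z\in\mathbb R^N:z\le\mathbf 1\}$. Strict separation gives $t\ge0$ with

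$$\sum_j\min_{C\in\mathcal C_j}t(C)>\sum_\nu t_\nu.$$

Choose $d_j<\min_{C\in\mathcal C_j}t(C)$ with $\sum_jd_j>\sum_\nu t_\nu$. Take zero objectives and

$$K_\nu:=\Big\{x^\nu\in\mathbb R^m_+:\sum_jx_j^\nu\le1\Big\},\qquad s_j(\boldsymbol x):=d_j-\sum_{\nu\in R_j}t_\nu x_j^\nu.$$

The game is group convex. A coalition $C\in\mathcal C_j$ controls block $j$, because its members can all choose the $j$-th unit vector. However, $\sum_js_j>0$ on $K$, so there is no solution. □

*Remark 2* If some player shares no block, the counterexample can be given a strictly feasible point. Give that player an extra variable $z\in[0,1]$ and the objective $z$, and subtract a large multiple of $z$ from every $s_j$. The game still fits the pattern, and any solution would have $z=0$.

### 4.2 Coalitions of two or more players

We next give control to pairs of players in a way that is never used at a solution. The idea is to let their best responses rotate around a hole in the feasible set. This is the standard obstruction to existence on nonconvex sets; see [15] for the corresponding index theory.

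Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle u,u'\rangle=\operatorname{Re}(u\overline{u'})$. For $W\ge2$ let

$$D_W:=\{u\in\mathbb C:-2\le\operatorname{Re}u\le W,\ |\operatorname{Im}u|\le2\},$$

and let $\Pi$ be the projection onto this rectangle. For $u,u'\in D_W$ we have $\langle u,u'\rangle\ge-2W-4$, while $\langle W,W\rangle=W^2$.

**Lemma 2** *Let $\alpha,\alpha'\ge0$, $u=\Pi((\alpha+i)u')$ and $u'=\Pi((\alpha'+i)u)$. Then either $u=u'=0$, or $\alpha+\alpha'>0$ and $\langle u,u'\rangle>4$.*

*Proof* If $|u|<2$, then $u$ is interior to $D_W$, so $u=(\alpha+i)u'$. Hence $|u'|<2$, and also $u'=(\alpha'+i)u$. The number $(\alpha+i)(\alpha'+i)$ has its argument in $(0,\pi]$ and so differs from $1$. It follows that $u=u'=0$. The case $|u'|<2$ is symmetric.

Now let $|u|,|u'|\ge2$ and put $z:=(\alpha+i)u'$. Since $u=\Pi(z)$ and $D_W$ contains the disc of radius $2$ about the origin, $\langle z-u,u\rangle\ge2|z-u|$. Therefore

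$$\alpha\langle u,u'\rangle+\langle iu',u\rangle=\langle z,u\rangle\ge|u|^2+2|z-u|\ge2|z|>4\alpha.$$

Add the symmetric inequality and use $\langle iu',u\rangle+\langle iu,u'\rangle=0$. The result is $(\alpha+\alpha')(\langle u,u'\rangle-4)>0$. □

**Lemma 3** *Let $\mathcal P$ be a pattern, let $S\subseteq J$, and let $T$ be a set of players containing $V_j$ for all $j\in S$. Consider a polyhedral game with groups $R_j$ in which $s_j\equiv-1$ for $j\notin S$ and $s_j=P_j-c$ for $j\in S$. Assume that*

(i) *$P_j\ge0$ and $c>0$ on $K$, and these functions are affine in each player's variables;*

(ii) *$P_j$ depends only on the players in $T$;*

(iii) *each $\nu\in T\cap R_j$ has a strategy that forces $P_j=0$.*

*Then the game can be enlarged by new variables to a polyhedral game that fits $\mathcal P$ and has the following property. Every solution of its system (2) restricts to a solution of (2) for the original game, with the same multipliers.*

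*Proof* Choose $W\ge2$ with $W^2\ge1+N^2(2W+4)$. For each $j\in S$ and each ordered pair of distinct players $\nu,\nu'\in R_j\setminus T$, give player $\nu$ a new variable $u^j_{\nu\nu'}\in D_W$ and add $\frac12|u^j_{\nu\nu'}-iu^j_{\nu'\nu}|^2$ to his objective. Replace $s_j$ by

$$\tilde s_j:=P_j(1-Q_j)-c,\qquad Q_j:=\sum_{\nu,\nu'\in R_j\setminus T,\ \nu<\nu'}\langle u^j_{\nu\nu'},u^j_{\nu'\nu}\rangle .$$

The factors $P_j$ and $1-Q_j$ involve disjoint sets of players, so the new game is polyhedral.

Let $j\in S$ and $C\in\mathcal C_j$. If $C$ meets $T$, it can force $P_j=0$. Otherwise $C$ is not a singleton, because $V_j\subseteq T$. Two of its members can then set their mutual variables to $W$, which forces $Q_j\ge1$. In both cases $\tilde s_j\le-c<0$. Hence the new game fits $\mathcal P$.

At a solution of (2) for the new game, each pair $(u^j_{\nu\nu'},u^j_{\nu'\nu})$ satisfies the hypotheses of Lemma 2 with $\alpha=\mu_j^\nu P_j$ and $\alpha'=\mu_j^{\nu'}P_j$. In particular, all terms of $Q_j$ are nonnegative. If some pair were nonzero, then $Q_j>4$ and some multiplier of block $j$ would be positive. This contradicts complementarity, since $Q_j>4$ implies $\tilde s_j<0$.

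So all new variables vanish. The values of $\tilde s_j$ and $s_j$ then agree, as do their derivatives with respect to the original variables. □

### 4.3 Matchings

*Proof of necessity in Theorem 2.* If there is no matching, Hall's theorem gives a set $S\subseteq J$ for which $T:=\bigcup_{j\in S}V_j$ has fewer than $|S|$ elements. Let each player choose $v^\nu\in\mathbb R^S_+$ with $\sum_jv_j^\nu\le1$. Take zero objectives, and define the blocks as in Lemma 3 with

$$P_j:=\prod_{\nu\in T}(1-v_j^\nu),\qquad c:=\frac1{2|S|}.$$

Conditions (i)–(iii) hold. Since $P_j\ge1-\sum_{\nu\in T}v_j^\nu$, we have $\sum_{j\in S}P_j\ge|S|-|T|\ge1$. The blocks cannot all be satisfied, so (2) has no solution. By Lemma 3, the same is true of a polyhedral game that fits $\mathcal P$. That game has no solution. □

### 4.4 Triangular matchings

This case is more delicate. If the pattern has a matching, the game we construct necessarily has solutions, and only the normalized ones can be excluded.

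*Proof of necessity in Theorem 3.* Let $S$ be a stopping set, and let $T$ be the set of players who share at least two blocks of $S$. Then $V_j\subseteq T$ for $j\in S$. By Lemma 3, it suffices to construct a game as in that lemma with no normalized solution.

*Step 1: the game.* Put

$$\Lambda:=8(m+1)^N,\qquad\delta:=\frac1{4(1+\Lambda)},\qquad\varepsilon:=\frac1{4W+10},$$

where $W\ge2$ is so large that

$$1+\varepsilon(W^2-5)>(1+\Lambda)^N.\tag{5}$$

Player $\nu$ chooses a vector of *efforts* $v^\nu\in\mathbb R_+^S$ with $\tau_\nu:=\sum_jv^\nu_j\le1$. We require $v_j^\nu=0$ unless $\nu\in T\cap R_j$. Players 1 and 2 also choose $w_1,w_2\in D_W$, respectively. For $j\in S$ define

$$f_{\nu j}:=1-v_j^\nu+\Lambda(\tau_\nu-v_j^\nu),\qquad P_j:=\prod_\nu f_{\nu j},\qquad c:=1+\varepsilon\big(\langle w_1,w_2\rangle-1\big).$$

Thus effort on one block relaxes it and tightens the others. We have $0\le P_j\le(1+\Lambda)^N$ and $c\ge\frac12$, and $v_j^\nu=1$ forces $P_j=0$. So (i)–(iii) hold.

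Take a smooth function $\omega:\mathbb R\to[0,1]$ with $\omega(0)=0$ and $\omega=1$ on $[\delta,\infty)$, and put $\omega_\nu:=\omega(\sum_{\nu'\ne\nu}\tau_{\nu'})$. The objectives are $\theta_\nu:=\tau_\nu$ for $\nu\ge3$, and

$$\theta_\nu:=\tau_\nu+\tfrac12(1-\omega_\nu)|w_\nu-iw_{3-\nu}|^2-4m\,\omega_\nu\operatorname{Re}w_\nu\qquad(\nu=1,2).$$

Each is convex in its player's variables, because $\omega_\nu$ does not depend on them.

Suppose that this game has a normalized solution, with multipliers $\mu_j$. Put $\alpha_\nu:=\varepsilon\sum_{j\in S\cap J_\nu}\mu_j$ for $\nu=1,2$.

*Step 2: some effort is positive.* Otherwise $P_j=1$ and $\omega_1=\omega_2=0$. Feasibility gives $\langle w_1,w_2\rangle\ge1$, and (2) gives $w_\nu=\Pi((\alpha_\nu+i)w_{3-\nu})$. By Lemma 2, $\alpha_1+\alpha_2>0$ and $\langle w_1,w_2\rangle>4$. The second inequality makes all blocks inactive, which contradicts the first.

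*Step 3: all blocks of $S$ are active.* Say that $\nu$ *serves* $j$ if $v_j^\nu>0$. With $g_{\nu k}:=\mu_k\prod_{\nu'\ne\nu}f_{\nu'k}\ge0$, the derivative of the Lagrangian of player $\nu$ with respect to $v_j^\nu$, $j\in S\cap J_\nu$, is

$$1-g_{\nu j}+\Lambda\sum_{k\in(S\cap J_\nu)\setminus\{j\}}g_{\nu k}.\tag{6}$$

If $\nu$ serves $j$, this is nonpositive. Then $g_{\nu j}>g_{\nu k}$ for all other $k\in S\cap J_\nu$, so a player serves at most one block. Also $\mu_j>0$, so $P_j=c>0$ and hence $\tau_\nu=v_j^\nu<1$. Therefore (6) vanishes.

It follows that

$$P_j=\pi_j\prod_\nu(1+\Lambda\tau_\nu),\qquad\pi_j:=\prod_{\nu\text{ serves }j}\frac{1-\tau_\nu}{1+\Lambda\tau_\nu}.$$

By Step 2 some block is served, and it has $\pi_j<1$ and $P_j=c$. An unserved block $k\in S$ would have $\pi_k=1$, hence $P_k>c$, which is infeasible. So every block of $S$ is served and active, and all the $\pi_j$ are equal. The vanishing of (6) now reads

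$$\frac{c\mu_j}{1-\tau_\nu}=1+\frac{\Lambda}{1+\Lambda\tau_\nu}\sum_{k\in(S\cap J_\nu)\setminus\{j\}}c\mu_k\qquad\text{whenever }\nu\text{ serves }j.\tag{7}$$

The sum is nonempty because $\nu\in T$. In particular, $|S|\ge2$.

*Step 4: $\omega_1=\omega_2=1$.* Choose distinct $j_0,j_1\in S$ with the smallest and the largest multiplier, respectively, and let $\nu_0$ serve $j_0$. By (7), $1/(1-\tau_{\nu_0})>\Lambda/(1+\Lambda\tau_{\nu_0})$, that is,

$$\tau_{\nu_0}>\frac{\Lambda-1}{2\Lambda}\ge\frac14.\tag{8}$$

Hence $\pi_j=\pi_{j_0}\le\frac34$ for all $j\in S$. Each factor of $\pi_j$ lies in $[0,1]$ and is at least $1-(1+\Lambda)\tau_\nu$. So the efforts on each block add up to at least $\delta$. No player serves both $j_0$ and $j_1$, and therefore $\omega_1=\omega_2=1$.

*Step 5: $c<2$ and $c\mu_{j_1}\ge1$.* By Step 4, for $\nu=1,2$ the number $\xi_\nu:=\operatorname{Re}w_\nu$ maximizes $(4m+\alpha_\nu\xi_{3-\nu})\xi_\nu$ over $[-2,W]$. If one of the two coefficients were positive, the corresponding variable would equal $W$, and then so would the other. This would give $\langle w_1,w_2\rangle\ge W^2-4$ and, by (5), $c>P_j$, contrary to Step 3.

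So both coefficients are nonpositive. This implies $\xi_1,\xi_2\in[-2,0)$ and $\alpha_1\ge2m$. The first fact gives $\langle w_1,w_2\rangle\le8$ and $c\le1+7\varepsilon<2$. The second gives $\mu_{j_1}\ge2$, and hence $c\mu_{j_1}\ge1$.

*Step 6: the contradiction.* Let $\nu$ serve $j_1$. Multiplying (7) by $\tau_\nu/(c\mu_{j_1})$ gives

$$\frac{\tau_\nu}{1-\tau_\nu}\le\tau_\nu+(m-1)\frac{\Lambda\tau_\nu}{1+\Lambda\tau_\nu}\le m.$$

Thus $f_{\nu j_1}=1-\tau_\nu\ge1/(m+1)$. Players who do not serve $j_1$ have $f_{\nu j_1}\ge1$, and $f_{\nu_0j_1}>\Lambda/4$ by (8). Consequently

$$c=P_{j_1}>(m+1)^{-N}\Lambda/4=2,$$

which contradicts Step 5. □

## 5 Application to internet switching

Suppose that the private sets are described by smooth inequalities. The conditions for a normalized solution can then be written with the min function as a square system of equations. This is system (9) of [4], except that a player's stationarity equation omits the blocks he does not share. Newton Method II of [4], which is the semismooth Newton method, can be applied to it unchanged. If the data have locally Lipschitz second derivatives, the method converges locally and Q-quadratically to any zero at which all matrices of the limiting Jacobian are nonsingular [4, Theorem 1]. Such a zero is called *BD-regular*.

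In the Quality of Service model of [4, Sect. 5.3], user $\nu$ sends an amount $x^\nu\in\mathbb R$ to a buffer of size $B$ and minimizes

$$\theta_\nu(\boldsymbol x)=\frac{x^\nu}{B}-\frac{x^\nu}{\mathcal X},\qquad\mathcal X:=\sum_{\nu=1}^Nx^\nu.$$

The first user is subject only to $0\le x^1\le M$. The others are subject to $x^\nu\ge l_\nu$ and share the constraint $\mathcal X\le\bar B$. In [4] this game is handled by a Levenberg–Marquardt method under strict complementarity. The next result does not need that assumption.

**Proposition 2** *Let $N\ge3$, $M>0$, $l_\nu>0$ for $\nu\ge2$, and*

$$M+\sum_{\nu\ge2}l_\nu<\bar B.\tag{9}$$

*Then the game has a normalized solution, and every zero of the corresponding square system is BD-regular. Hence Newton Method II converges Q-quadratically from all points sufficiently close to such a zero.*

*Proof* Take $K_1=[0,M]$ and $K_\nu=[l_\nu,\bar B]$ for $\nu\ge2$. The added upper bounds are inactive at feasible points, and the standing assumption holds. By (9), the group $\{2,\dots,N\}$ controls the only block. Existence follows from Theorem 1.

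Each matrix in the limiting Jacobian at a zero is obtained by selecting, in every min, an argument that vanishes there. Consider a vector in its kernel, with primal part $d$ and component $\eta$ for the common multiplier. Put $\Delta:=\sum_\nu d_\nu$, and let $\beta$ be the set of users for whom no bound constraint is selected. Then $d_\nu=0$ for $\nu\notin\beta$. For $\nu\in\beta$ the components for the bound multipliers vanish, and

$$d_\nu+\Big(1-\frac{2x^\nu}{\mathcal X}\Big)\Delta+\mathcal X^2e_\nu\eta=0,\tag{10}$$

where $e_1=0$ and $e_\nu=1$ for $\nu\ge2$.

If the shared constraint is selected, it is active and $\Delta=0$. By (9), some user $\nu\ge2$ is above his lower bound and so belongs to $\beta$. Summing (10) over $\beta$ gives $\eta=0$.

If its multiplier is selected, then $\eta=0$, and summing (10) gives

$$\Big(1+|\beta|-\frac2{\mathcal X}\sum_{\nu\in\beta}x^\nu\Big)\Delta=0.$$

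The first factor is positive, because at least two users send positive amounts. Hence $\Delta=0$.

In both cases (10) gives $d=0$. A user outside $\beta$ has exactly one selected bound, and his linearized stationarity equation shows that the component for its multiplier vanishes too. The kernel is therefore trivial. □

*Remark 3* Condition (9) cannot simply be dropped, and the existence statement in [4, Proposition 5] also needs some hypothesis of this kind. Take $N=3$, $B=1$, $\bar B=3/10$, $M=1/4$ and $l_2=l_3=1/18$. If the other users send a total $a\in[1/9,3/10]$, the best response of the first is $\sqrt a-a\le M$. The total load is then $\sqrt a\ge1/3>\bar B$, so the game has no solution.

## 6 Conclusions

For smooth games with player convex objectives and compact convex private sets, we have determined which sharing patterns guarantee a solution and which guarantee common multipliers. Under group convexity the two classes coincide and are described by a linear program. Under player convexity they are described by matchings and by triangular matchings. Part of the hard case of [4], including its Quality of Service model under the hypotheses of Proposition 2, can therefore be treated with common multipliers.

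The conditions are exact for classes of games. A particular game may have a normalized solution even though its pattern fails them. Our counterexamples also use the freedom to choose the dimensions $n_\nu$. We do not know the corresponding conditions when each player has a single variable, or when a pattern may also record that a coalition controls several blocks at once.
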